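# Rehearsing for Wednesday: Amortized Cost Shares and a $2k^2$-Approximation for $k$-Stage Stochastic Steiner Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-stage stochastic optimization with recourse, information about demands arrives gradually while the prices of all elements rise by a common factor. Gupta, Pál, Ravi and Sinha showed that an $\alpha$-approximation algorithm with respect to cross-monotone, $\beta$-c-strict cost shares gives a $k$-stage guarantee of $\alpha\sum_{i<k}\beta^i$. This is exponential in $k$ whenever $\beta>1$.

We obtain a polynomial guarantee from a different condition, *amortized strictness*. Suppose an algorithm serves any sequence of batches of clients at a total cost of at most $\beta$ times their cost shares on arrival, and that the shares are competitive and cross-monotone. We convert it into a randomized $\beta k^2$-approximation. The conversion uses black-box conditional samples, and its expected overhead is polynomial in $k$ and in the product $\Lambda$ of known bounds on the inflation factors.

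For Steiner Forest we prove amortized strictness with $\beta=2$. This gives a $2k^2$-approximation, where the best previous ratio depending only on $k$ was $O(1)^k$. When the condition holds batch by batch, the guarantee improves to $\beta k$. We also show that the hypothesis has to change: unless $\mathsf{NP}\subseteq\mathsf{BPP}$, c-strictness and cross-monotonicity do not imply any ratio polynomial in $\alpha$, $\beta$ and $k$.

## 1 Introduction

A company that lays cable between pairs of sites rarely learns its customers all at once. Forecasts sharpen over time, and construction becomes more expensive the longer it is postponed. Multistage stochastic optimization with recourse asks how to spread purchases over time in this situation.

Our running example is the Steiner Forest problem, in which we buy edges of a graph to connect given pairs of vertices.

**The $k$-stage Problem.** The pairs are initially unknown.

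- In each stage we observe a signal that updates their distribution. We may then buy edges, at prices inflated by some factor relative to the previous stage.
- In stage $k$ the pairs are revealed, and the edges bought over all stages must connect them.

The goal is to minimize the expected total payment.

The *Boosted Sampling* framework of Gupta, Pál, Ravi and Sinha [11, 12] treats such problems by buying, in each stage, a solution for a recursively generated sample of the future. The main theorem of [12] bounds its ratio by $\alpha\sum_{i=0}^{k-1}\beta^i$, where $\alpha$ is an approximation ratio and $\beta$ is the c-strictness of a cost-sharing function. The bound is linear for Steiner Tree, where $\beta=1$, and exponential for the other applications. The authors ask which problems really need exponential dependence on $k$.

### 1.1 Informal Description of Results

The geometric sum arises because each stage measures cost shares in the instance left by the previous stage, losing a factor $\beta$ each time. We measure all shares in the original instance, and use an *incremental* algorithm that serves clients in batches.

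**Multistage Results.** We require only that the algorithm's total cost be at most $\beta$ times the total of the shares that clients have when they arrive. The algorithm may thus save credit from one batch and spend it on another. This is dangerous in a stochastic problem: the same credit could be spent in many different futures, each time at an inflated price.

Our remedy is a *rehearsal*. After serving a sample of the future, we also simulate the later stages for a random length of time, and buy whatever the simulation buys. The real future then looks like a typical continuation of one long simulation, in which credit is spent only once. Section 3 shows that the resulting ratio is $\beta k^2$. The inflation factors may be correlated with the signals.

**Applications.** Section 4 gives a primal-dual incremental algorithm for Steiner Forest with $\beta=2$. To our knowledge, this yields the first ratio for $k$-stage Steiner Forest that is polynomial in $k$ and independent of the graph. Facility Location and Vertex Cover need no amortization, and their exponential bounds in [12] become linear.

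**Limits of c-Strictness.** Our theorem does not have the same hypothesis as that of [12]. Section 5 shows that this is unavoidable: unless $\mathsf{NP}\subseteq\mathsf{BPP}$, the exponent $k-1$ of $\beta$ is optimal under the original hypothesis.

### 1.2 Related Work

Multistage Steiner Tree has ratio $O(k)$ by [12] and, independently, by Hayrapetyan, Swamy and Tardos [13]. For Steiner Forest, Gupta and Kumar gave the first two-stage constant-factor approximation [9]. They later constructed strict cost shares that yield $O(1)^k$ for $k$ stages [10], which is the bound we improve. Tree embeddings [6] instead lose a factor logarithmic in the number of vertices.

Linear programming gives ratio $O(k)$ for Facility Location (Swamy and Shmoys [20]) and $2+\epsilon$ for Vertex Cover (Byrka and Srinivasan [5]). Our ratios for these two problems do not improve on those. However, the sample sizes in those results are polynomials whose degree grows with $k$, whereas ours are polynomial in $k$ and $\Lambda$ alone.

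We use several ideas from earlier work. The recursive sampler and the rejection step for correlated inflation are adapted from [12]. Stopping an online algorithm at a random time is the online-to-batch conversion of learning theory [14], and simulated inputs have been used for two-stage covering in [8]. Our Steiner Forest shares are those of Könemann, Leonardi, Schäfer and van Zwam [15]. We analyze them with the degree argument of [1, 7] and a potential in the spirit of the widths in [10]. Growing moats online goes back to Berman and Coulston [4].

## 2 Basic Model and Notation

A problem $\Pi$ has a finite universe of *clients* and a finite set of *elements* with nonnegative costs $c$. A set of elements is feasible for a client set $S$ if it *satisfies* every client in $S$. We assume that adding elements never makes a satisfied client unsatisfied, so $\Pi$ is sub-additive in the sense of [12]. The minimum cost of a feasible set is $\mathsf{OPT}(S)$.

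**Multistage Problems.** A *history* of level $i$ is a possible sequence of signals for stages $1,\dots,i$. There are finitely many histories, and only one of level 1, the *root*. A history $v$ of level $i<k$ is followed by a history drawn from $\pi(\cdot\mid v)$, and a black box samples from this distribution. A history $v$ of level $k$ specifies a client set $S(v)$.

Each history $v$ also specifies an inflation factor $\sigma(v)\ge1$, equal to 1 at the root. Let $\lambda(v)$ be the product of these factors over the prefixes of $v$, including $v$. We know bounds $M_i\ge\sigma(v)$ for the histories of each level $i$, and put $\Lambda=\prod_{i=2}^kM_i$. For deterministic inflation, $\Lambda$ can be taken to be the total inflation.

Write $v_1,\dots,v_k$ for the histories that actually occur. A policy buys a set $F_i$ after seeing $v_i$, and $\bigcup_iF_i$ must be feasible for $S(v_k)$. Its cost is
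$$\mathbf E\Big[\sum_{i=1}^k\lambda(v_i)\,c(F_i)\Big].$$
Let $Z^*$ be the optimal cost, and let $F^*(v)$ be the purchase of a deterministic optimal policy at $v$.

### 2.1 Cost sharing functions

A cost-sharing function assigns a number $\xi(S,j)\ge0$ to every client set $S$ and client $j\in S$. For $T\subseteq S$, put $\xi(S,T)=\sum_{j\in T}\xi(S,j)$.

**Definition 1.** The function $\xi$ is *competitive* if $\xi(S,S)\le\mathsf{OPT}(S)$ for all $S$. It is *cross-monotone* if $\xi(S',j)\le\xi(S,j)$ whenever $j\in S\subseteq S'$.

An *incremental algorithm* receives client sets $B_1,B_2,\dots$, called *batches*, one at a time. After each batch it buys elements so that all clients seen so far are satisfied. It may be randomized. For a fixed sequence $Q$ of batches, let $\kappa(Q)$ be its expected total cost at the original prices. With $H_t=B_1\cup\dots\cup B_t$, the *arrival share* of batch $t$ is
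$$\eta_t=\xi(H_t,\,H_t\setminus H_{t-1}).$$

**Definition 2.** An incremental algorithm is *amortized $\beta$-strict* with respect to $\xi$ if, for every sequence of batches,
$$\kappa(B_1,\dots,B_t)\le\beta\,(\eta_1+\dots+\eta_t).$$
It is *stepwise $\beta$-strict* if the expected cost of each batch $t$ is at most $\beta\eta_t$.

### 2.2 New Results on Strictness and Multistage Approximations

**Theorem 1.** *Suppose $\Pi$ has an incremental algorithm $\mathcal A$ that is amortized $\beta$-strict with respect to a competitive, cross-monotone $\xi$. Then the $k$-stage problem has a randomized $\beta k^2$-approximation. In expectation, each stage makes $O(k^2\Lambda)$ calls to the black box and gives at most $k\Lambda$ batches to $\mathcal A$.*

**Theorem 2.** *If $\mathcal A$ is stepwise $\beta$-strict with respect to a competitive $\xi$, then the $k$-stage problem has a randomized $\beta k$-approximation. Each stage makes $O(k\Lambda)$ calls in expectation and gives one batch to $\mathcal A$.*

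**Theorem 3.** *Steiner Forest has a polynomial-time incremental algorithm that is amortized 2-strict with respect to competitive, cross-monotone shares. Hence $k$-stage Steiner Forest has a $2k^2$-approximation with expected running time polynomial in the input size, $k$ and $\Lambda$.*

**Theorem 4.** *Metric Uncapacitated Facility Location and Vertex Cover have polynomial-time incremental algorithms that are, respectively, stepwise 8-strict and stepwise 2-strict with respect to competitive shares.*

| Problem | Previous cost-sharing bound | This paper |
|---|---|---|
| Steiner Forest | $O(1)^k$ [10] | $2k^2$ |
| Facility Location | $3(2^k-1)$ [12] | $8k$ |
| Vertex Cover | $\frac23(4^k-1)$ [12] | $2k$ |

**Fig. 1.** Guarantees for $k$ stages.

## 3 Multiple Stage Optimization with Rehearsals

The algorithm uses the three procedures in Figure 2. Every call uses fresh randomness.

> **Children($v$)**, for $v$ of level $i<k$. Draw a Poisson number of independent samples from $\pi(\cdot\mid v)$, with mean $M_{i+1}$. Keep each sample $u$ with probability $\sigma(u)/M_{i+1}$. Give each kept sample an independent uniform *time stamp* in $[0,1]$.
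>
> **Sample($v$).** If $v$ has level $k$, return $S(v)$. Otherwise return the union of Sample($u$) over all $u$ in Children($v$).
>
> **Script($v$).** Output the batch Sample($v$). Then, if $v$ has level less than $k$, call Children($v$) afresh and output Script($u$) for each child $u$, in increasing order of time stamp.

**Fig. 2.** The sampling procedures. Sample returns one batch, and Script outputs a sequence of batches.

A single copy of $\mathcal A$ runs throughout all the stages.

> 1: *(Prepare.)* Observe $v_i$ and generate Script($v_i$). Call its first batch $D_i$.
>
> 2: *(Serve the sample.)* Give $D_i$ to $\mathcal A$.
>
> 3: *(Rehearse.)* If $i<k$, draw $U_i$ uniformly from $[0,1]$. Give $\mathcal A$, in order, the scripts of those children whose time stamps are less than $U_i$.
>
> 4: *(Buy.)* Let $F_i$ consist of everything $\mathcal A$ bought in Steps 2 and 3.

**Fig. 3.** Algorithm Sample-and-Rehearse, stage $i$.

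Since $D_k=S(v_k)$, the solution is feasible. Every level of a recursion tree has at most $\Lambda$ nodes in expectation, so a script has at most $k\Lambda$ batches in expectation. The calls to Script at any one level make $O(k\Lambda)$ black-box calls in expectation, including those inside Sample. This proves the resource bounds in Theorem 1.

Note that the first batch of a script is a plain sample, containing no rehearsals. Each level of recursion therefore *adds* one layer of samples. Rehearsing inside that batch as well would double the size at every level.

### 3.1 The Analysis

We first bound the price-weighted share of each $D_i$ by $Z^*$. We then show that the real execution is distributed like a path through one complete run of Script(root). Amortized strictness bounds the cost of that run by $\beta kZ^*$, and each stage costs no more than the run.

We use one fact about Poisson processes. Attach to each $u$ in Children($v$) an independent *mark* whose distribution depends only on $u$, such as the result of a recursive call. The triples (time stamp, child, mark) form a Poisson process $N$. Let $x'=(t',u',m')$ be independent of $N$, with $t'$ uniform, $u'\sim\pi(\cdot\mid v)$, and $m'$ a mark for $u'$. The Mecke formula [16] states that, for every $g\ge0$,
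$$\mathbf E\sum_{x\in N}g(x,N\setminus\{x\})=\mathbf E\big[\sigma(u')\,g(x',N)\big].\tag{1}$$

**Lemma 1.** $\mathbf E[\mathsf{OPT}(D_1)]\le Z^*$.

*Proof.* Take the union of $F^*(u)$ over all nodes $u$ in the recursion tree of Sample(root). It satisfies the clients of every level-$k$ node, so it is feasible for $D_1$.

By (1) and induction on $i$, the expected sum of any $f(u)\ge0$ over the level-$i$ nodes of this tree is $\mathbf E[\lambda(v_i)f(v_i)]$. Take $f(u)=c(F^*(u))$ and sum over $i$. ∎

Put $R_i=D_1\cup\dots\cup D_{i-1}$ and $y_i=\xi(R_i\cup D_i,\,D_i\setminus R_i)$.

**Lemma 2.** *If $\xi$ is competitive, then $\mathbf E[\lambda(v_i)\,y_i]\le Z^*$ for every $i$.*

*Proof.* For $i=1$, use competitiveness and Lemma 1. For the inductive step, condition on $v_1,\dots,v_i$ and $D_1,\dots,D_{i-1}$.

Let $N$ be the children used to generate $D_i$, with each $x\in N$ marked by its sample $S_x$. Write $S(N')=\bigcup_{x\in N'}S_x$, and define
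$$g(x,N')=\xi\big(R_i\cup S(N')\cup S_x,\;S_x\setminus(R_i\cup S(N'))\big).$$
For $x\in N$, the value $g(x,N\setminus\{x\})$ is the share, within $R_i\cup D_i$, of the clients outside $R_i$ that occur only in $S_x$. These client sets are disjoint subsets of $D_i\setminus R_i$. So the left side of (1) is at most $\mathbf E[y_i]$.

The pair $(v_{i+1},D_{i+1})$ is independent of $N$ and has the distribution of $(u',m')$. So the right side of (1) is $\mathbf E[\sigma(v_{i+1})\,y_{i+1}]$. Multiplying by $\lambda(v_i)$ and removing the conditioning gives
$$\mathbf E[\lambda(v_{i+1})\,y_{i+1}]\le\mathbf E[\lambda(v_i)\,y_i].\qquad∎$$

The *transcript* of a call to Script consists of its first batch and its children, together with their time stamps and transcripts. Consider one complete run of Script(root). For each call $\gamma$ to Script in this run, let $v_\gamma$ be its argument, $Q_\gamma$ the sequence of batches output before it begins, and $O_\gamma$ its transcript.

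In the real execution, let $Q_i$ be the sequence given to $\mathcal A$ before stage $i$, and let $O_i$ be the transcript generated in stage $i$. Let $Q_{k+1}$ be the entire sequence given to $\mathcal A$.

**Lemma 3.** *For every level $i$ and every $f\ge0$,*
$$\mathbf E\sum_{\gamma\text{ of level }i}f(v_\gamma,Q_\gamma,O_\gamma)=\mathbf E\big[\lambda(v_i)\,f(v_i,Q_i,O_i)\big].\tag{2}$$

*Proof.* The case $i=1$ is immediate. Suppose (2) holds at level $i$, and let $f$ be given for level $i+1$.

For a transcript $O$, let $O^{<t}$ be its first batch followed by the scripts of its children with time stamps less than $t$. Writing $\circ$ for concatenation, define
$$\bar f(v,Q,O)=\sum_{(t,u,O')\text{ child in }O}f(u,\;Q\circ O^{<t},\;O').$$
The sum of $f$ over the calls of level $i+1$ equals the sum of $\bar f$ over the calls of level $i$. By induction, its expectation is $\mathbf E[\lambda(v_i)\bar f(v_i,Q_i,O_i)]$.

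Condition on $v_i$, $Q_i$ and $D_i$. The children in $O_i$, marked by their transcripts, form a process $N$ as in (1). The triple $(U_i,v_{i+1},O_{i+1})$ is independent of $N$ and has the distribution of $x'$. Moreover, $Q_{i+1}=Q_i\circ O_i^{<U_i}$. Hence (1) turns the conditional expectation of $\bar f(v_i,Q_i,O_i)$ into that of
$$\sigma(v_{i+1})\,f(v_{i+1},Q_{i+1},O_{i+1}).$$
Multiplying by $\lambda(v_i)$ and removing the conditioning proves (2) at level $i+1$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 1, $\mathbf E[\kappa(\mathrm{Script}(\mathrm{root}))]\le\beta kZ^*$.*

*Proof.* Every batch in the script is the first batch of exactly one call. Apply (2) with $f(v,Q,O)$ equal to the arrival share of the first batch of $O$ when it follows $Q$.

In the real execution, the set $H$ of clients occurring in $Q_i$ contains $R_i$. By cross-monotonicity,
$$f(v_i,Q_i,O_i)=\xi(H\cup D_i,\,D_i\setminus H)\le\xi(R_i\cup D_i,\,D_i\setminus H)\le y_i.$$
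By Lemma 2, the calls of each level therefore contribute at most $Z^*$ to the expected sum of arrival shares. Sum over the $k$ levels and apply amortized strictness. ∎

*Proof (of Theorem 1).* Identify a transcript $O$ with the sequence of batches it outputs, and let
$$f(v,Q,O)=\kappa(Q\circ O)-\kappa(Q)\ge0.$$
The coins of $\mathcal A$ are independent of all histories, transcripts and numbers $U_i$. Given the latter, the expected value of $c(F_i)$ is thus $\kappa(Q_{i+1})-\kappa(Q_i)$. This is at most $f(v_i,Q_i,O_i)$, because stage $i$ uses a prefix of its script.

The calls of level $i$ in a complete run occupy disjoint intervals of the output. Their values of $f$ therefore sum to at most the cost of the whole run. Lemmas 3 and 4 now give
$$\mathbf E[\lambda(v_i)\,c(F_i)]\le\mathbf E\sum_{\gamma\text{ of level }i}f(v_\gamma,Q_\gamma,O_\gamma)\le\mathbf E[\kappa(\mathrm{Script}(\mathrm{root}))]\le\beta kZ^*.$$
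Summing over $i$ proves the theorem. ∎

### 3.2 Guarantees without amortization

*Proof (of Theorem 2).* In stage $i$, generate only $D_i=\mathrm{Sample}(v_i)$ and omit the rehearsal. The arrival share of $D_i$ is then exactly $y_i$. Stepwise strictness and Lemma 2 give
$$\mathbf E[\lambda(v_i)\,c(F_i)]\le\beta\,\mathbf E[\lambda(v_i)\,y_i]\le\beta Z^*.$$
Sum over $i$. ∎

## 4 New Strictness Results

### 4.1 Steiner Forest

The elements are the edges of an undirected graph on vertex set $V$. We contract zero-cost edges, so all costs are positive. A client $j$ is a pair of distinct vertices at finite distance, and its *lifetime* $\ell_j$ is half that distance. For a client set $D$, a vertex is *$D$-live* at time $\tau$ if it is an endpoint of some $j\in D$ with $\ell_j>\tau$.

We recall the timed moat-growing process of [15]. It maintains a partition of $V$, initially into singletons, and a *load* on every edge, initially zero. A part is *active* while it contains a $D$-live vertex. Each active part raises the load of every edge leaving it at unit rate. When an edge between different parts has load equal to its cost, we *record* it and merge the two parts. Simultaneous events are handled one at a time.

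Let $K_\tau(D)$ be the set of edges recorded up to and including time $\tau$. The parts at time $\tau$ are the components of $(V,K_\tau(D))$.

An active part distributes cost share at unit rate. It divides this equally among the pairs $(j,s)$ for which $j\in D$, $\ell_j>\tau$, and $s$ is an endpoint of $j$ in the part. Let $\xi(D,j)$ be the total received by $j$. The following properties are due to [15], and we include proofs for completeness.

**Lemma 5.**

1. *The endpoints of $j\in D$ lie in the same part at time $\ell_j$.*
2. *If $S\subseteq D$, the partition for $S$ refines the partition for $D$ at every time. Hence $\xi$ is cross-monotone.*
3. *The function $\xi$ is competitive.*

*Proof.* (1) Otherwise the endpoints lie in two different active parts throughout $[0,\ell_j)$. These parts put total load at least $2\ell_j$ on a shortest path between the endpoints. Loads never exceed costs, so every edge of this path is fully loaded and lies inside a part, a contradiction.

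(2) Let $a^D_\tau(u)$ be the time that $u$ has spent in active parts before $\tau$. As long as $u$ and $u'$ are in different parts, the load of $uu'$ is $a^D_\tau(u)+a^D_\tau(u')$.

Suppose refinement first fails at time $\tau$. Before $\tau$, every vertex in an active part for $S$ is in an active part for $D$, so $a^S_\tau\le a^D_\tau$. Some edge $uu'\in K_\tau(S)$ joins different parts for $D$. Its cost is at most $a^S_\tau(u)+a^S_\tau(u')$, so it is fully loaded for $D$ as well, a contradiction.

Cross-monotonicity follows because, for $D$, each endpoint shares its part's rate with at least as many others as for $S$.

(3) The total share is the integral over time of the number of active parts. Take a tree $R$ of an optimal forest that serves at least one client. Let $\{s,t\}$ be its client with the largest lifetime $\ell$, and let $P$ be the $s$–$t$ path in $R$. Give weight $\frac12$ to the edges of $P$ and weight 1 to the other edges of $R$.

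Let $m(\tau)$ count the parts containing an endpoint of a client of $R$ with lifetime greater than $\tau$. Then $m(\tau)=0$ for $\tau\ge\ell$. For $\tau<\ell$ we claim that
$$m(\tau)\le1+\sum_{U\text{ active}}(\text{weight of the edges of $R$ leaving }U).$$
This is clear if one part contains all of $R$. Otherwise every counted part is left by weight at least 1, unless it is left by a single edge of $R$ and that edge lies on $P$. Such a part contains exactly one of $s$ and $t$. There are at most two such parts, each left by weight $\frac12$, which proves the claim.

Integrating gives $\int m(\tau)\,d\tau\le\ell+c(R)-\frac12c(P)\le c(R)$. Every active part is counted for some tree, so summing over $R$ finishes the proof. ∎

**The incremental algorithm.** Suppose we own $F$, the clients seen so far are $S$, and a new batch enlarges $S$ to $D$. Run the process for $D$ from scratch, *at the original costs*, and let $J$ be the set of recorded edges. Scan these edges in reverse order of recording. Delete $e$ from $J$ whenever $F\cup(J\setminus\{e\})$ still connects all pairs in $D$. Buy the final set $J$.

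Lemma 5(1) ensures feasibility. To bound the cost, let $n_\tau(F,D)$ be the number of components of $(V,F\cup K_\tau(D))$ that contain a $D$-live vertex at time $\tau$. Define the potential
$$\Psi(F,D)=\int_0^\infty n_\tau(F,D)\,d\tau .$$

**Lemma 6.** $c(J)\le2\big(\xi(D,D\setminus S)+\Psi(F,S)-\Psi(F\cup J,D)\big)$.

*Proof.* Fix $\tau$. Call the components of $(V,F\cup K_\tau(D))$ *classes*, and call a class *live* if it contains a $D$-live vertex. Put $J_\tau=J\setminus K_\tau(D)$.

When an edge $e\in J_\tau$ was scanned, all of $K_\tau(D)$ was still present, and $e$ was kept. Thus removing $e$ from $F\cup K_\tau(D)\cup J_\tau$ disconnects some pair of $D$. It follows that $J_\tau$ forms a forest on the classes, and that each leaf of this forest contains exactly one endpoint of some pair. By Lemma 5(1), that pair has lifetime greater than $\tau$. So every leaf is live.

In a nontrivial tree of this forest, the classes that are not live have degree at least 2. If the tree has $q$ live classes, their degrees therefore sum to at most $2(q-1)$. This also holds for an isolated live class. Summing over the trees, the live classes have total degree at most
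$$2\big(n_\tau(F,D)-n_\tau(F\cup J,D)\big).$$

An edge of $J$ that leaves an active part belongs to $J_\tau$, so it leaves the live class containing that part. The displayed quantity thus bounds the rate at which the total load on $J$ grows. Every edge of $J$ ends with load equal to its cost. Hence
$$c(J)\le2\big(\Psi(F,D)-\Psi(F\cup J,D)\big).\tag{3}$$

Let $p_\tau$ count the active parts for $D$ that contain no $S$-live vertex. By Lemma 5(2), at most $n_\tau(F,S)$ classes contain an $S$-live vertex. Each remaining live class contains a part counted by $p_\tau$. So $n_\tau(F,D)\le n_\tau(F,S)+p_\tau$.

The parts counted by $p_\tau$ give their entire rate to clients in $D\setminus S$. Integrating yields $\Psi(F,D)\le\Psi(F,S)+\xi(D,D\setminus S)$, and substituting into (3) proves the lemma. ∎

*Proof (of Theorem 3).* Sum Lemma 6 over the batches. The potential starts at zero and is nonnegative, so the algorithm is amortized 2-strict. Each batch takes time polynomial in the size of the graph. Now apply Lemma 5 and Theorem 1. ∎

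### 4.2 Uncapacitated Facility Location

As in [11, 12], the elements are facilities $p$ of cost $f_p$ and client–facility links of metric cost $d(j,p)$. A client needs an open facility and a link to it. We open all zero-cost facilities at the start.

We use the radii of Mettu and Plaxton [17] and the shares of Pál and Tardos [19]. For nonempty $D$, let $r_p\ge0$ be the least solution of $\sum_{j\in D}(r_p-d(j,p))^+=f_p$, and put
$$\xi(D,j)=\min_p\max\{r_p,d(j,p)\}.$$
If an optimal solution assigns the clients $C$ to $p$, their shares total at most $\sum_{j\in C}d(j,p)+f_p$. So $\xi$ is competitive.

The algorithm is a continuous version of Meyerson's rule [18]. For each batch, a clock $s$ runs from zero. Every new client waits until an open facility is within distance $s$, and then buys a link to it.

Each new client also has an independent Poisson alarm of rate $1/f(s)$. Here $f(s)$ is the least positive cost of a facility within distance $s$ of the client, and the rate is zero if there is no such facility. If the alarm rings while the client is waiting, the client opens that facility.

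*Proof (of Theorem 4 for Facility Location).* Let $\tau_j$ be the waiting time of a new client $j$. Its link costs at most $\tau_j$. While waiting, it spends on openings at expected rate at most 1. Its expected cost is thus at most $2\,\mathbf E[\tau_j]$.

Let $D$ contain all clients up to and including the current batch, and let $p$ attain $x=\xi(D,j)$. If $f_p=0$, then $\tau_j\le x$. Otherwise let $C=\{j'\in D:d(j',p)<r_p\}$. Then $|C|\ge f_p/x$, and every client of $C$ is within distance $2x$ of $j$.

Take $t>3x$. Suppose the alarm of some $j'\in C$ rings during $[x,t-2x]$ on the clock of its own batch. By then an open facility is within distance $t-2x$ of $j'$, and hence within distance $t$ of $j$. So $\tau_j\le t$.

Each of these alarms has rate at least $1/f_p$ on that interval. Therefore $\Pr[\tau_j>t]\le e^{-(t-3x)/x}$, which gives $\mathbf E[\tau_j]\le4x$. The expected cost of $j$ is at most $8\,\xi(D,j)$. ∎

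### 4.3 Vertex Cover

Here the clients are edges and the elements are vertices. Fix an order of all possible edges. Given $D$, run the procedure of Bar-Yehuda and Even [2] in this order. Each vertex starts with residual $c_v$. An edge $e\in D$ sets $\xi(D,e)$ to the smaller residual of its endpoints, and subtracts this amount from both. The shares form a feasible dual solution, so they are competitive.

Draw $\theta$ uniformly from $(0,1)$, once for the whole execution. After each batch, rerun the procedure on all edges seen so far, and buy every vertex whose residual is at most $\theta c_v$. This is feasible because every edge has an endpoint of residual zero. The argument below combines an $\ell_1$ comparison in the style of [11] with threshold rounding in the style of [5].

*Proof (of Theorem 4 for Vertex Cover).* Suppose a batch enlarges $S$ to $D$. Run the procedure on $D$ and $S$ side by side, with residual vectors $a$ and $b$.

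An edge $e\in D\setminus S$ increases $\|a-b\|_1$ by at most $2\xi(D,e)$. For a common edge $uv$, put $x=a_u-a_v$ and $x'=b_u-b_v$. Processing it replaces $(a_u,a_v)$ by $(x^+,(-x)^+)$, and similarly for $b$. These two coordinates then contribute $|x-x'|$ to $\|a-b\|_1$, which is no more than before. So at the end $\|a-b\|_1\le2\xi(D,D\setminus S)$.

A newly bought vertex of positive cost satisfies $a_v\le\theta c_v<b_v$. The expected cost of the batch is therefore at most $\sum_v(b_v-a_v)^+\le2\xi(D,D\setminus S)$. ∎

## 5 The Limits of c-Strictness

We recall the hypothesis of [12]. Shares $\xi(X,S,j)$ are defined for every instance $X$, and $X/F$ denotes $X$ with the costs of $F$ set to zero. An algorithm $\mathcal A$ is an $\alpha$-approximation with respect to $\xi$ if $c(\mathcal A(X,S))\le\alpha\,\xi(X,S,S)$. The shares are *$\beta$-c-strict* if
$$\xi(X/\mathcal A(X,S),T,T)\le\beta\,\xi(X,S\cup T,T).$$

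**Theorem 5.** *Fix integers $k,B\ge2$. There is a sub-additive problem with a polynomial-time $2k^2$-approximation $\mathcal A$ with respect to competitive, cross-monotone, $(B+2k)$-c-strict shares. Its instances are closed under $X\mapsto X/\mathcal A(X,S)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, its $k$-stage version has no randomized polynomial-time approximation with ratio $B^{k-1}/(4k+4)$, even with constant inflation factors.*

*Proof.* Put $\sigma=B^{k-1}$, $\Lambda=\sigma^{k-1}$ and $C=\sigma\Lambda$. It is NP-hard to distinguish set cover instances with a cover of $q$ sets from those with no cover of fewer than $\sigma q$ sets [3]. Take such an instance, and a complete $4kC$-ary tree with levels $1,\dots,k$. A node $v$ of level $i$ has weight $w(v)=\sigma^{k-i}$, and $P_v$ is the set of nodes on its path from the root. The clients are the leaves.

*The problem.* With $h$ ranging over $1,\dots,k-1$, the elements are:

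- a *bundle* $(H,h)$ of cost $w(H)$ for every node set $H$;
- a *fee* $(j,h)$ of cost $B^h$ for every leaf $j$;
- a *token* of cost $w(v)$ for every node $v$;
- a *key* of cost $\Lambda/q$ for every set in the set cover instance.

For a set $F$ of elements, define node sets $L_0(F)=\emptyset$ and
$$L_h(F)=L_{h-1}(F)\cup\{v:P_v\subseteq L_{h-1}(F)\cup H\text{ for some }(H,h)\in F\}.$$
Each $L_h(F)$ is closed under taking ancestors. Client $j$ is satisfied if, for every $h$, either $j\in L_h(F)$ or $(j,h)\in F$. It is also satisfied if $F$ contains the tokens of $P_j$ and keys that form a cover.

*Shares and algorithm.* The instances are those obtained by making free a union $F$ of successive outputs of $\mathcal A$. Write $L_h=L_h(F)$. We maintain three invariants: $F$ contains only bundles and fees; $H\subseteq L_h$ for each $(H,h)\in F$; and every leaf occurring in an element of $F$ is satisfied by $F$.

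Clients satisfied by $F$ receive share zero and are discarded. For a set $S$ of remaining clients, let $n_S(v)$ count those in the subtree of $v$. Define
$$\xi_h(S,j)=\min\Big\{B^h,\ \max_{v\in P_j\setminus L_{h-1}}\frac{w(v)}{n_S(v)}\Big\},\qquad \xi=\frac1{k-1}\sum_h\xi_h .$$
These shares are cross-monotone, and $\xi_h(S,j)\ge1$. Let
$$G_h=\{v\notin L_{h-1}: w(u)\le2B^hn_S(u)\text{ for all }u\in P_v\setminus L_{h-1}\}.$$
For every $h$, algorithm $\mathcal A$ buys $(G_h,h)$ and the fees $(j,h)$ for $j\in S\setminus G_h$. This is feasible and preserves the invariants.

The clients below any $v\in G_h$ have total $\xi_h$-share at least $w(v)/2$, and each client lies below $k$ nodes. Each client that pays a fee $(j,h)$ has $\xi_h$-share $B^h$. The cost is thus at most $(2k+1)\sum_h\xi_h(S,S)\le2k^2\xi(S,S)$.

*Competitiveness.* Let $F\cup J$ be feasible for $S$, with $J$ disjoint from $F$. Let $W$ be the set of nodes occurring in bundles or tokens of $J$. We claim that for each $j\in S$ and each $h$, either $(j,h)\in J$ or $P_j\setminus L_{h-1}\subseteq W$.

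This is clear if $j$ uses tokens. Otherwise, if $(j,h)\notin J$, take the least $g\le h$ with $j\in L_g(F\cup J)$. The bundle witnessing this contains $j$, so it belongs to $J$. By the invariants, $L_{g-1}(F\cup J)\subseteq L_{h-1}\cup W$, and the claim follows.

Thus $\xi_h(S,j)$ is at most either the cost of a fee of $j$ in $J$ or $\sum_{v\in P_j\cap W}w(v)/n_S(v)$. Summing over $j$ gives $\xi_h(S,S)\le c(J)$.

*Strictness.* Let $\xi'$ denote the shares after serving $S$. We may assume that $T$ is disjoint from $S$ and contains no satisfied client. We have $\xi'_1(T,j)\le B\le B\,\xi_{k-1}(S\cup T,j)$, so it suffices to prove, for $h\le k-2$, that
$$\xi'_{h+1}(T,T)\le(B+2k)\,\xi_h(S\cup T,T).\tag{4}$$

Call $j\in T$ *cheap* if $\xi_h(S\cup T,j)<B^h$. The other clients contribute at most $B\,\xi_h(S\cup T,T)$ to the left side.

Group the cheap clients by the highest node $u$ on their path that lies outside $L_{h-1}\cup G_h$. Different groups have disjoint subtrees. Put $s=n_S(u)$ and $t=n_T(u)$. The choice of $u$ and cheapness give $2B^hs<w(u)<B^h(s+t)$, so $t>s$.

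Let $a$ be the total $\xi_h(S\cup T,\cdot)$-share of the clients of $T$ below $u$. Then $a\ge t\,w(u)/(s+t)>w(u)/2>B^hs$. Hence all the clients of $S\cup T$ below $u$ have total share at most $2a$.

Let $W_u$ consist of the nodes in the subtree of $u$ that lie on paths of cheap clients. The clients of $S\cup T$ below any $v\in W_u$ have total share at least $w(v)$, so $w(W_u)\le2ka$. After serving $S$, the proper ancestors of $u$ belong to the new set $L_h$. The cheap clients below $u$ therefore have total $\xi'_{h+1}$-share at most $w(W_u)$. Summing over the groups proves (4).

*Hardness.* Let the signals trace a uniformly random path $v_1,\dots,v_k$ down the tree, with final client $v_k$ and inflation $\sigma$ per stage. If there is a cover of $q$ sets, buy its keys in stage 1 and the token of $v_i$ in stage $i$. This costs $(k+1)\Lambda$.

Otherwise, consider a run that costs less than $C$. It cannot afford a cover of keys. So it either buys the fee $(v_k,k-1)$ or covers the $k$ nodes of the path with at most $k-1$ bundles. In the latter case, some bundle contains both $v_a$ and $v_b$ with $a<b$. That bundle costs at least $C$ in stage $b$ or later, and the fee costs $C$ in stage $k$.

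Hence, for some $b\ge2$, the node $v_b$ occurs in an element bought before stage $b$. A budget below $C$ names fewer than $C$ nodes, and $v_b$ is uniform among $4kC$ children. So the run costs less than $C$ with probability less than $\frac14$.

In the first case, a policy with ratio $\sigma/(4k+4)$ has expected cost at most $C/4$, so it costs less than $C$ with probability at least $\frac34$. Simulating the policy distinguishes the two cases. ∎

## 6 Concluding Remarks

Amortized strictness gives a ratio polynomial in the number of stages, which c-strictness alone cannot guarantee. Our bound contains two factors of $k$: a script has $k$ layers of samples, and each of the $k$ stages pays for part of a script. We do not know whether either factor can be removed for Steiner Forest.

As in [12], the sample size grows with the total inflation $\Lambda$, which can be exponential in $k$. The analysis also requires all elements to inflate by the same factor.

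## References

1. A. Agrawal, P. Klein, R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.* 24(3), 1995.
2. R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *J. Algorithms* 2(2), 1981.
3. M. Bellare, S. Goldwasser, C. Lund, A. Russell. Efficient probabilistically checkable proofs and applications to approximation. *STOC*, 1993.
4. P. Berman, C. Coulston. On-line algorithms for Steiner tree problems. *STOC*, 1997.
5. J. Byrka, A. Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. *SIAM J. Discrete Math.* 32(1), 2018. arXiv:1712.06996.
6. J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69(3), 2004.
7. M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24(2), 1995.
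8. A. Gupta, G. Kehne, R. Levin. Set covering with our eyes wide shut. *SODA*, 2024. arXiv:2304.02063.
9. A. Gupta, A. Kumar. A constant-factor approximation for stochastic Steiner forest. *STOC*, 2009.
10. A. Gupta, A. Kumar. Greedy algorithms for Steiner forest. *STOC*, 2015. arXiv:1412.7693.
11. A. Gupta, M. Pál, R. Ravi, A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. *STOC*, 2004.
12. A. Gupta, M. Pál, R. Ravi, A. Sinha. What about Wednesday? Approximation algorithms for multistage stochastic optimization. *APPROX*, 2005.
13. A. Hayrapetyan, C. Swamy, É. Tardos. Network design for information networks. *SODA*, 2005.
14. D. Helmbold, M. Warmuth. On weak learning. *J. Comput. Syst. Sci.* 50(3), 1995.
15. J. Könemann, S. Leonardi, G. Schäfer, S. van Zwam. A group-strategyproof cost sharing mechanism for the Steiner forest game. *SIAM J. Comput.* 37(5), 2008.
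16. G. Last, M. Penrose. *Lectures on the Poisson Process*, Chapter 4. Cambridge University Press, 2017.
17. R. Mettu, C. G. Plaxton. The online median problem. *FOCS*, 2000.
18. A. Meyerson. Online facility location. *FOCS*, 2001.
19. M. Pál, É. Tardos. Group strategyproof mechanisms via primal-dual algorithms. *FOCS*, 2003.
20. C. Swamy, D. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.* 41(4), 2012.
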